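# A short proof of the normal cone formula for the graph of a polyhedral normal cone mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henrion and Römisch expressed the limiting normal cone to the graph of the normal cone mapping of a convex polyhedron in $\mathbb R^n$ through sets of active indices. We prove their formula from the definitions and Farkas' lemma. As in the original result, neither linear independence nor strict complementarity is assumed, and the multiplier is arbitrary. The proof rests on one observation (Lemma 2.2): near a given point of the graph, multipliers can be chosen so that their supports grow while the active sets shrink. This determines the regular normals and also shows which of them occur in the limit.

**Keywords:** Polyhedron, normal cone mapping, limiting normal cone, co-derivative, Farkas' lemma, M-stationarity.

## 1 Introduction

In [7], R. Henrion and W. Römisch computed the limiting normal cone to the set
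$$
G:=\operatorname{gph}N_C=\{(x,v)\mid x\in C,\ v\in N_C(x)\},
$$
where
$$
C:=\{x\in\mathbb R^n\mid \langle a_i,x\rangle\le b_i\ \ (i=1,\dots,m)\}
$$
and $N_C$ is the normal cone of convex analysis. Their formula makes Outrata's M-stationarity conditions [10] explicit for equilibrium problems with polyhedral constraints, and they applied it to a model of electricity spot markets.

To state it, let $I(x):=\{i\mid\langle a_i,x\rangle=b_i\}$ for $x\in C$. Fix $(x^0,v^0)\in G$, put $I:=I(x^0)$, and choose any representation
$$
v^0=\sum_{i\in I}\lambda_ia_i,\qquad \lambda_i\ge0 .
$$
Let $J:=\{i\in I\mid\lambda_i>0\}$. For $L\subseteq I$ define
$$
\begin{aligned}
F_L&:=\{h\in\mathbb R^n\mid \langle a_i,h\rangle=0\ (i\in L),\ \ \langle a_i,h\rangle\le0\ (i\in I\setminus L)\},\\
\chi(L)&:=\{j\in I\mid \langle a_j,h\rangle=0\ \text{ for all } h\in F_L\},
\end{aligned}
$$
so that $L\subseteq\chi(L)\subseteq I$. For $S\subseteq L\subseteq\{1,\dots,m\}$ put
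$$
\begin{aligned}
P(S,L)&:=\operatorname{span}\{a_i\mid i\in S\}+\operatorname{con}\{a_i\mid i\in L\setminus S\},\\
Q(S,L)&:=\{h\in\mathbb R^n\mid \langle a_i,h\rangle=0\ (i\in S),\ \ \langle a_i,h\rangle\le0\ (i\in L\setminus S)\}.
\end{aligned}
$$
The symbol con denotes the set of nonnegative linear combinations, and empty sums are zero. The limiting normal cone $N_G$ is recalled in Definition 3.1.

**Theorem 1.1** ([7, Proposition 3.2]) *For every polyhedron $C$, every $(x^0,v^0)\in G$ and every multiplier $\lambda$ as above,*
$$
N_G(x^0,v^0)=\bigcup_{J\subseteq I_1\subseteq I_2\subseteq I}P\big(I_1,\chi(I_2)\big)\times Q\big(I_1,\chi(I_2)\big).\tag{1}
$$

The aim of this note is a simpler proof of (1). In Section 2 we label a point of $G$ by the support of a multiplier and by its active set, and we show that nearby points admit nested labels. Section 3 deduces the theorem and records its consequences for the co-derivative. Section 4 treats a small degenerate example. The only result that the proof of (1) takes from the literature is Farkas' lemma.

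The proof in [7] translates into index sets a theorem of Dontchev and Rockafellar [2, proof of Theorem 2], which describes $N_G(x^0,v^0)$ by differences of faces of the critical cone $T_C(x^0)\cap\{v^0\}^\perp$. Written out in full, this route has four stages: Robinson's reduction lemma, the computation of regular normals, the description of nearby critical cones by faces, and the translation. For the first and third, see [3, Lemmas 2E.4 and 4H.2]. Gfrerer and Outrata [4] developed this route for directional normal cones, and Hang, Jung and Sarabi [5] for polyhedral functions. Adam, Červinka and Pištěk [1] treat general finite unions of polyhedra by stratification.

The closest earlier work is the direct proof of Henrion, Mordukhovich and Nam [6], which covers reflexive Banach spaces; see [9, 12] for extensions. It computes the regular normals in terms of the critical cone, using a contradiction argument for one inclusion. It then converts the result to index sets and carries out a second analysis along sequences for the limiting normals.

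Several of our ingredients come from these papers. The formula for regular normals in Lemma 3.2 goes back to [2] and, in index form, to [6]. Varying $x$ and $v$ separately, and reaching each member of (1) along a ray, are devices of the earlier proofs. The vector $h$ in (6) is the one used in [7]. It is also known that constraints with positive multipliers stay active at nearby points of the graph ([9, Theorem 3.4], [5, Lemma 2.1]), and our argument for this is essentially that of [5].

What we add is the choice of multiplier in (4), which keeps the multipliers of these constraints positive as well, and the use of the resulting lemma for both upper estimates. The estimate for regular normals and the estimate for limiting normals can then each be read off from one chain of index sets. No reduction lemma, faces, critical cones or subsequences are needed.

## 2 A description of the graph by pairs of index sets

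We write $M^*:=\{y\mid\langle y,h\rangle\le0\text{ for all }h\in M\}$ for the polar cone of a set $M$. Farkas' lemma (see [11, Lemma 6.45]) states that, for any $c_1,\dots,c_k\in\mathbb R^n$,
$$
\{h\mid\langle c_i,h\rangle\le0\ (i=1,\dots,k)\}^*=\operatorname{con}\{c_1,\dots,c_k\}.
$$
In particular, the cones $K_S:=\operatorname{con}\{a_i\mid i\in S\}$ are closed, being polars. Moreover,
$$
N_C(x)=K_{I(x)}\quad(x\in C),\qquad Q(S,L)^*=P(S,L),\qquad P(S,L)^*=Q(S,L).\tag{2}
$$
The first identity holds because $C-x$ agrees near the origin with $\{h\mid \langle a_i,h\rangle\le 0\ (i\in I(x))\}$. For the second, write each equation as two inequalities. The third is immediate from the definitions.

Let
$$
K_S^+:=\Big\{\sum_{i\in S}\mu_ia_i\ \Big|\ \mu_i>0\ (i\in S)\Big\},
$$
so that $K_\emptyset^+=K_\emptyset=\{0\}$.

**Definition 2.1** *A pair $(S,L)$ of index sets is a* label *of $(x,v)\in C\times\mathbb R^n$ if $S\subseteq L=I(x)$ and $v\in K_S^+$.*

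By (2), a point belongs to $G$ exactly when it has a label. It may have several, since multipliers need not be unique. The pair $(J,I)$ is a label of $(x^0,v^0)$.

**Lemma 2.2** *Let $(S,L)$ be a label of $(x,v)$. Then every $(x',v')\in G$ sufficiently close to $(x,v)$ has a label $(S',L')$ with*
$$
S\subseteq S'\subseteq L'\subseteq L.\tag{3}
$$

**Proof.** Take $(x',v')\in G$ so close to $(x,v)$ that $L':=I(x')\subseteq L$ and that $v'$ avoids each of the finitely many closed cones $K_R$ not containing $v$. Let $(R,L')$ be any label of $(x',v')$. Then $v'\in K_R$, and hence $v\in K_R$.

The constraints in $R$ are active at both $x$ and $x'$, so $v$ is orthogonal to $x-x'$. Writing $v=\sum_{i\in S}\mu_ia_i$ with $\mu_i>0$, we obtain
$$
0=\langle v,x-x'\rangle=\sum_{i\in S}\mu_i\big(b_i-\langle a_i,x'\rangle\big).
$$
All terms are nonnegative, and therefore $S\subseteq L'$.

Since $v'\in K_R^+$ and $v\in K_R$, we have $v'-\varepsilon v\in K_R^+$ for small $\varepsilon>0$. Thus
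$$
v'=(v'-\varepsilon v)+\varepsilon v\in K_R^++K_S^+\subseteq K_{R\cup S}^+,\tag{4}
$$
and we may take $S':=R\cup S$. ∎

Once $S\subseteq L'$ is known, a suitable $S'$ could also be obtained from Hoffman's error bound [8]. The splitting (4) makes that tool unnecessary.

## 3 On the limiting normal cone to the graph

We use the same definitions as [7].

**Definition 3.1** *Let $M\subseteq\mathbb R^d$ and $z\in M$. The contingent cone $T_M(z)$ consists of all limits of sequences $(z_k-z)/t_k$ with $z_k\in M$ and $t_k\downarrow0$. The elements of $T_M(z)^*$ are the regular normals at $z$. The limiting (Mordukhovich) normal cone $N_M(z)$ consists of all limits of sequences $y_k\in T_M(z_k)^*$ with $z_k\in M$ and $z_k\to z$.*

The regular normals to $G$ can be read off from any label.

**Lemma 3.2** *If $(S,L)$ is a label of $(x,v)$, then $T_G(x,v)^*=P(S,L)\times Q(S,L)$.*

**Proof.** Abbreviate $P:=P(S,L)$ and $Q:=Q(S,L)$. It suffices to show that
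$$
(Q\times\{0\})\cup(\{0\}\times P)\ \subseteq\ T_G(x,v)\ \subseteq\ Q\times P,\tag{5}
$$
because both outer sets have the polar $Q^*\times P^*$, which equals $P\times Q$ by (2).

Let $h\in Q$ and $p\in P$, and let $t>0$ be small. Then $x+th\in C$ and the constraints in $S$ remain active there, so $(x+th,v)\in G$. Also $v+tp\in K_L$, because $v$ has positive coefficients on $S$, so $(x,v+tp)\in G$. This proves the first inclusion.

If $(x',v')\in G$ is close to $(x,v)$, then (3) gives $S\subseteq I(x')\subseteq L$. Hence $x'-x\in Q$ and $v'-v\in K_L-K_S\subseteq P$. As $Q\times P$ is a closed cone, the second inclusion follows. ∎

**Proof of Theorem 1.1.** By Lemma 2.2, every $(x,v)\in G$ close to $(x^0,v^0)$ has a label $(I_1,I_2)$ with $J\subseteq I_1\subseteq I_2\subseteq I$. The number $\langle a_i,x-x^0\rangle$ is zero for $i\in I_2$ and negative for $i\in I\setminus I_2$. Thus $x-x^0\in F_{I_2}$, and this vector shows that $\chi(I_2)=I_2$. By Lemma 3.2, all regular normals at $(x,v)$ lie in the right-hand side of (1). That set is a finite union of closed cones, so it contains their limits too. This proves "$\subseteq$".

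Conversely, let $J\subseteq I_1\subseteq I_2\subseteq I$. For each $j\in I\setminus\chi(I_2)$ choose $h_j\in F_{I_2}$ with $\langle a_j,h_j\rangle<0$. The sum $h$ of these vectors satisfies
$$
\langle a_i,h\rangle=0\quad(i\in\chi(I_2)),\qquad\langle a_i,h\rangle<0\quad(i\in I\setminus\chi(I_2)).\tag{6}
$$
By (6) and $J\subseteq I_1$, the point
$$
\Big(x^0+th,\ \ v^0+t\sum_{i\in I_1}a_i\Big)
$$
has the label $(I_1,\chi(I_2))$ for all small $t>0$. By Lemma 3.2, its cone of regular normals is $P(I_1,\chi(I_2))\times Q(I_1,\chi(I_2))$, independently of $t$. Letting $t\downarrow0$ proves "$\supseteq$". ∎

**Remark 3.3** By the first half of the proof, the union in (1) may be restricted to sets with $\chi(I_2)=I_2$. If the $a_i$ $(i\in I)$ are linearly independent, every $I_2\subseteq I$ has this property. Indeed, one can then solve $\langle a_i,h\rangle=0$ for $i\in I_2$ and $\langle a_i,h\rangle=-1$ for $i\in I\setminus I_2$.

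**Remark 3.4** Reading the translation in [7] backwards, one obtains the formula of Dontchev and Rockafellar from (1). The critical cone is $F_J$, and its nonempty faces are the cones $F_L$ with $J\subseteq L\subseteq I$. Since $F_L\cap F_{L'}=F_{L\cup L'}$, the nested pairs of faces are the pairs $F_{I_2}\subseteq F_{I_1}$ with $J\subseteq I_1\subseteq I_2\subseteq I$. For these,
$$
F_{I_1}-F_{I_2}=Q(I_1,\chi(I_2)).
$$
Here "$\subseteq$" follows from the definitions. For $w$ in the right-hand side, take $h$ from (6) and write $w=(w+th)-th$ with $t$ large. Hence $N_G(x^0,v^0)$ is the union of the sets $(F-F')^*\times(F-F')$ over all nonempty faces $F'\subseteq F$ of the critical cone.

Stationarity conditions use (1) through the co-derivative
$$
D^*N_C(x^0,v^0)(s):=\{r\mid(r,-s)\in N_G(x^0,v^0)\}.
$$
As in [7], put $I^a(s):=\{i\in I\mid\langle a_i,s\rangle=0\}$ and $I^b(s):=\{i\in I\mid\langle a_i,s\rangle>0\}$.

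**Corollary 3.5** *If $J\not\subseteq I^a(s)$, then $D^*N_C(x^0,v^0)(s)=\emptyset$. Otherwise,*
$$
D^*N_C(x^0,v^0)(s)=\bigcup_L\Big(\operatorname{span}\{a_i\mid i\in L\cap I^a(s)\}+\operatorname{con}\{a_i\mid i\in L\cap I^b(s)\}\Big),
$$
*where $L$ runs through the possibly empty family of sets with $J\subseteq L=\chi(L)\subseteq I^a(s)\cup I^b(s)$.*

**Proof.** By Remark 3.3, the co-derivative is the union of the cones $P(S,L)$ with $J\subseteq S\subseteq L=\chi(L)\subseteq I$ and $-s\in Q(S,L)$. The last condition means that $S\subseteq I^a(s)$ and $L\subseteq I^a(s)\cup I^b(s)$. It cannot be met unless $J\subseteq I^a(s)$. In that case it suffices to take $S=L\cap I^a(s)$, since $P(S,L)$ grows with $S$. ∎

**Corollary 3.6** *If $J\subseteq I^a(s)$, then*
$$
D^*N_C(x^0,v^0)(s)\subseteq\operatorname{span}\{a_i\mid i\in I^a(s)\}+\operatorname{con}\{a_i\mid i\in I^b(s)\}.\tag{7}
$$
*Equality holds if, in addition, the $a_i$ $(i\in I)$ are linearly independent or $J=I$.*

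**Proof.** The inclusion follows from Corollary 3.5. In both special cases the set $L=I^a(s)\cup I^b(s)$ satisfies $\chi(L)=L$: in the first by Remark 3.3, and in the second because $L=I$. ∎

This recovers Corollaries 3.5 and 3.6 of [7]. The case $J=I$ is the one used there for the electricity market.

## 4 Application to a small degenerate example

Let $C=\{x\in\mathbb R^3\mid |x_1|\le x_3,\ |x_2|\le x_3\}$, described by $b=0$ and
$$
a_1=(1,0,-1),\quad a_2=(0,1,-1),\quad a_3=(-1,0,-1),\quad a_4=(0,-1,-1).
$$
At $x^0=0$ all four constraints are active, and $a_1+a_3=a_2+a_4$.

First take $v^0=a_1+a_3$ with $J=\{1,3\}$. For $t>0$ the point $(0,v^0+ta_2)$ has the label $(\{2,4\},I)$, whose first component is disjoint from $J$. So (3) can fail for an arbitrary label of a nearby point. The splitting (4) gives
$$
v^0+ta_2=\varepsilon a_1+(1+t-\varepsilon)a_2+\varepsilon a_3+(1-\varepsilon)a_4\qquad(0<\varepsilon<1),
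$$
and hence the label $(I,I)$, which does satisfy (3).

Now take $v^0=a_1$ with $J=\{1\}$. The sets $L\supseteq J$ with $\chi(L)=L$ are $\{1\}$, $\{1,2\}$, $\{1,4\}$ and $I$. For $s=(0,1,0)$ we have $I^a(s)=\{1,3\}$ and $I^b(s)=\{2\}$. Only $L=\{1\}$ and $L=\{1,2\}$ occur in Corollary 3.5, so
$$
D^*N_C(0,a_1)(s)=\mathbb R\,a_1+\mathbb R_+a_2 .
$$
This half-plane does not contain $a_3$. Thus the inclusion (7) can be strict when both linear independence and strict complementarity fail.
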